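\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{times,enumitem,float,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ve}{\mathbf{e}}

\title{The Optimal Size of Exact Agnostic Sample Compression\\ for $\ell_p$ Regression}
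\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact agnostic sample compression is known to fail for the squared loss, even for constant functions. We show that for classes of finite pseudo-dimension the failure has a single cause, namely many different labels at one instance, and we determine its precise cost. Fix $1<p<\infty$ and consider samples of size $m\ge dr$ in which no instance carries more than $r$ distinct labels. The optimal size of an exact $\ell_p$ compression scheme for classes of pseudo-dimension $d$ is
\[
\Theta\Big(dr\log\Big(2+\frac{m}{dr}\Big)\Big).
\]
The upper bound holds for every such class, with no bound on the functions or the labels. The lower bound holds for linear regression. In particular, samples with distinct instances compress exactly to size $\cO(d\log(2+m/d))$. This last bound holds for every unimodal loss, with an absolute constant, and leads to a characterization of finite pseudo-dimension by compression. Finally, for every finite label set and every continuous loss on a compact prediction space, we prove that agnostic learnability is equivalent to exact compression of sublinear size. This extends the equivalence that David, Moran, and Yehudayoff proved for the zero-one loss.
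\end{abstract}

\section{Introduction}\label{sec:intro}

A sample compression scheme keeps a few labeled examples and a few bits, and rebuilds from them a predictor that does well on the entire sample. Littlestone and Warmuth \cite{LW86} showed that compression implies learning, and in binary classification the converse also holds. A class of VC dimension $d$ compresses samples of size $m$ to $\cO(d\log m)$ examples by boosting \cite{Freund95}. It also compresses them to a size that depends only on $d$ \cite{MY16}, and in fact to a size polynomial in $d$ \cite{Cai26}.

In the agnostic setting a scheme is called \emph{exact} if the empirical loss of the rebuilt predictor is no larger than that of any function in the class. David, Moran, and Yehudayoff \cite{DMY16} proved that under the zero-one loss, learnability is equivalent to exact compression of size $o(m)$. They also found that the equivalence breaks down in regression: under the squared loss, the constant functions require size greater than $m/2$. Attias, Hanneke, Kontorovich, and Sadigurschi \cite{AHKS24} took up the question of whether exact compression has any role in regression. They showed that linear regression has exact schemes of size $\cO(d)$ under the $\ell_1$ and $\ell_\infty$ losses. For every $1<p<\infty$ they proved a lower bound of $\log m$, and suggested that the truth is $\Omega(m)$. Since then, work on these losses has concerned \emph{approximate} schemes, which concede an additive error and require bounded functions.

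Both impossibility results use samples in which all the examples have the same instance. Such samples almost surely never arise when the instances are drawn from a continuous distribution, and they prevent a reconstruction from gaining anything by leaving the class. We ask what remains of the impossibility on other samples.

\paragraph{Main results.}
Let $r$ be the largest number of distinct labels that one instance carries in the sample. Our main result, Corollary~\ref{cor:optimal}, is that for every $1<p<\infty$ and all $m\ge dr$, the optimal size of exact $\ell_p$ compression for classes of pseudo-dimension $d$ is
\begin{equation}\label{eq:main}
\Theta_p\Big(dr\log\Big(2+\frac{m}{dr}\Big)\Big).
\end{equation}
Table~\ref{table:summary} places it among earlier results.

The upper bound is Theorem~\ref{thm:upper}. It applies to every class of finite pseudo-dimension and to arbitrary real labels. Thus exact compression for the squared loss has size $\cO(d\log m)$ whenever the instances are distinct, and also whenever the labels come from a fixed finite set. We know of no earlier positive result on exact agnostic compression for any $1<p<\infty$. When $r=1$, the scheme asks only that the loss be lower semicontinuous and not decrease as the prediction moves away from the label. It needs no convexity, Lipschitz condition, or bound. Finite pseudo-dimension is also necessary for a statement of this generality (Corollary~\ref{cor:pdim}).

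The matching lower bounds hold for linear regression in $\R^d$. When the instances are distinct, a compressor can try to hide information in its choice of examples, and we use Ramsey's theorem to prevent this (Theorem~\ref{thm:distinct}). At the other extreme, we show that for constant functions an exact scheme may have to keep all $m$ examples (Theorem~\ref{thm:repeated}). This proves the linear lower bound suggested in \cite{AHKS24}, with the best possible constant.

We then drop the assumption on the pseudo-dimension. Theorem~\ref{thm:equivalence} states that for a finite label set and a continuous loss on a compact prediction space, a class is agnostically learnable if and only if it has an exact scheme of size $o(m)$. For example, this covers probability forecasting under the squared loss with any class whose fat-shattering dimension is finite at every scale.

Our schemes are information-theoretic, and we make no claim about their running time. We do not address the question in \cite{AHKS24} of whether size $\cO(d)$ always suffices for the $\ell_1$ loss.

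\paragraph{Related work.}
Approximate compression for regression was introduced in \cite{DMY16}. Schemes whose size is governed by the primal and dual fat-shattering dimensions were given by Hanneke, Kontorovich, and Sadigurschi \cite{HKS19} in the realizable case, and by Attias et al.\ \cite{AHKS24} in the agnostic case. Zhang, Yang, and Wang \cite{ZYW26} removed the dual dimension for $p<\infty$, and proved that size $\Omega(\log(1/\alpha))$ is needed for additive error $\alpha$ under the squared loss. Attias, Hanneke, and Ramaswami \cite{AHR25} reduce compression for classes of finite pseudo-dimension to compression for classification. An approximate scheme does not become exact when its error is made small, because the optimal loss may be smaller still.

Several of our tools come from earlier work. Boosting with a median goes back to K\'egl \cite{Kegl03} and was used for compression in \cite{HKS19}. Giving each example its own loss cut-off, read from an optimal function, is an idea of \cite{AHKS24}. We encode a vote over an implicit pool of functions by a run of the weighted majority algorithm \cite{LW94}, following Cai et al.\ \cite{Cai26}. Our lower bounds end with counting arguments in the manner of \cite{DMY16,AHKS24,ZYW26}. Using Ramsey's theorem to make an algorithm depend only on the order of its inputs is a known method \cite{MSM85,ALMM19}.

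\begin{table}[H]
\centering\footnotesize
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Class and Loss} & \textbf{Samples} & \textbf{Exact Compression Size} & \textbf{Reference}\\
\hline\hline
Linear, $\ell_1$ and $\ell_\infty$ & All & $\cO(d)$ & \cite{AHKS24}\\
Constants, $\ell_2$ & All & $>m/2$ & \cite{DMY16}\\
Constants, $\ell_p$ & All & $\ge\log m$ & \cite{AHKS24}\\
\hline
Constants, $\ell_p$ & All & $m$ & This work\\
Pseudo-dimension $d$, $\ell_p$ & At most $r$ labels per instance & $\Theta(dr\log(2+m/(dr)))$ & This work\\
Pseudo-dimension $d$, $\ell_p$ & Distinct instances & $\Theta(d\log(2+m/d))$ & This work\\
Pseudo-dimension $d$, unimodal loss & One label per instance & $\cO(d\log(2+m/d))$ & This work\\
Learnable, continuous loss & Finite label set & $o(m)$ & This work\\
\hline
\end{tabular}
\caption{\textbf{Exact agnostic compression in regression.} Here $1<p<\infty$ and $m$ is the sample size. The two $\Theta$ bounds refer to the worst class of pseudo-dimension $d$ and assume $m\ge dr$ and $m\ge d$, respectively. Their constants depend on $p$.}
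\label{table:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, $[n]=\{1,\ldots,n\}$, and $\Rb=[-\infty,\infty]$. All function classes are nonempty. A sample is a finite sequence $S=((x_1,y_1),\ldots,(x_m,y_m))$ in $\X\times\R$. The empirical loss of $f:\X\to\R$ is $L(f,S)=\frac1m\sum_i\ell(f(x_i),y_i)$, and the $\ell_p$ loss is $\ell(u,y)=|u-y|^p$.

\begin{definition}[Unimodal losses]
A loss $\ell:\R^2\to[0,\infty)$ is \emph{unimodal} if, for every $y$, the function $\ell(\cdot,y)$ is lower semicontinuous, vanishes at $y$, is nonincreasing on $(-\infty,y]$, and is nondecreasing on $[y,\infty)$. We extend it to $u=\pm\infty$ by taking limits.
\end{definition}

Examples are $\ell_p$ for all $p>0$, the Huber, quantile and $\varepsilon$-insensitive losses, and their truncations.

\paragraph{Exact sample compression schemes.}
We use the model of \cite{DMY16}. A compression function $\kappa$ maps a sample $S$ to a \emph{code} $(S',b)$, where $S'$ is a subsequence of $S$ and $b$ is a bit string. The \emph{size} of the code is $|S'|+|b|$. A reconstruction function $\rho$ maps codes to predictors, which need not lie in the class $\F$. The scheme is \emph{exact on $S$} if
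\begin{equation}\label{eq:exact}
L(\rho(\kappa(S)),S)\le\inf_{f\in\F}L(f,S).
\end{equation}
It is \emph{$\alpha$-approximate} if \eqref{eq:exact} holds for every $S$ after $\alpha$ is added to the right side.

\paragraph{Histograms and excess loss.}
Let $X_S$ be the set of instances that occur in $S$. For $x\in X_S$, let $Y_x$ be the set of its labels. Its \emph{histogram} $H_x:Y_x\to\{1,2,\ldots\}$ counts the occurrences of each label, and $m_x=\sum_yH_x(y)$. We write $r(S)=\max_x|Y_x|$. For any histogram $H$, put
\[
\Phi_H(u)=\sum_yH(y)\,\ell(u,y),\qquad e_H(u)=\Phi_H(u)-\min_v\Phi_H(v),
\]
and fix a minimizer $\mu_H$. The minimum is attained in every setting that we consider. For a unimodal loss and a histogram with the single label $y$, we take $\mu_H=y$. We abbreviate $e_x=e_{H_x}$ and $\mu_x=\mu_{H_x}$, and call
\[
E(f)=\sum_{x\in X_S}e_x(f(x))
\]
the \emph{excess} of $f$. Since $mL(f,S)-E(f)$ does not depend on $f$, condition \eqref{eq:exact} says that the reconstruction has excess at most $\inf_{f\in\F}E(f)$.

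\begin{remark}[Writing codes]\label{rem:codes}
To \emph{store} an instance is to keep one copy of each of its distinct examples. To \emph{record} it is to store it and also write down its histogram. A reconstruction can predict $\mu_x$ at a recorded instance, and then has no excess there. A positive integer $c$ can be written with at most $1+2\log c$ self-delimiting bits. By concavity, recording instances that have $s$ distinct examples in total therefore costs $\cO(s\log(2+m/s))$. This expression increases with $s$ and with $m$.

Our codes consist of a constant number of parts, each a set of examples together with a bit string. We merge the parts at a constant-factor cost, using one membership bit per example and part, and making each string self-delimiting. Within a part, examples are listed in a fixed linear order of $\X\times\R$.
\end{remark}

\paragraph{Complexity measures.}
The pseudo-dimension $\Pdim(\F)$ is the VC dimension of the sets $\{(x,t):t\le f(x)\}$, $f\in\F$. It equals $d$ for the linear functions $\mathbf x\mapsto\langle\mathbf w,\mathbf x\rangle$ on $\R^d$. We write $\Fb$ for the closure of $\F$ in the compact product space $\Rb^{\X}$. We work in $\Fb$ so that minima are attained. The following form of Sauer's lemma is proved in Appendix~\ref{app:aux}.

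\begin{lemma}\label{lem:patterns}
Let $\Pdim(\F)\le d$ with $d\ge1$, and let $G\subseteq\X\times\R$ have at most $N$ elements, where $N\ge d$. As $f$ ranges over $\Fb$, the vector $(\sign(f(x)-t))_{(x,t)\in G}\in\{-1,0,1\}^G$ takes at most $(eN/d)^{2d}$ values.
\end{lemma}

By an \emph{interval} we mean a nonempty interval of $\R$, with $+\infty$ adjoined if it is unbounded above and $-\infty$ adjoined if it is unbounded below. The \emph{cells} of a finite set $G\subseteq\R$ are its singletons and the connected components of $\Rb\setminus G$.

\section{Exact Agnostic Compression for Real-Valued Function Classes}\label{sec:upper}

\subsection{Classes of Finite Pseudo-Dimension}

The goal of this subsection is the following theorem.

\begin{theorem}[Exact compression for agnostic regression]\label{thm:upper}
Let $\F\subseteq\R^\X$ have pseudo-dimension at most $d$, where $d\ge1$.
\begin{enumerate}[label=\textup{(\Roman*)}]
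\item For every unimodal loss there is a scheme that is exact on every sample $S$ with $r(S)=1$. On such a sample of size $m$, it has size $\cO(d\log(2+m/d))$, with an absolute constant.
\item For every $1<p<\infty$ there is a scheme that is exact for the $\ell_p$ loss on every sample. On a sample $S$ of size $m$ with $r(S)=r$, it has size $\cO_p(dr\log(2+m/(dr)))$.
\end{enumerate}
\end{theorem}

We treat the two settings together. In both, each $e_H$ is lower semicontinuous on $\Rb$ and monotone on either side of $\mu_H$, so the sets $\{u:e_H(u)\le t\}$, $t\ge0$, are intervals. If $m\le dr$, we keep the whole sample and predict $\mu_x$ at each $x\in X_S$. From now on we assume $m>dr$ and write
\[
\Lambda=\log\Big(2+\frac m{dr}\Big),\qquad M=\Big\lceil\frac md\Big\rceil .
\]
Then $r\le M\le 2m/d$, so $\log M=\cO(r\Lambda)$. Let $\cH_x$ be the set of histograms with label set $Y_x$ and total count at most $M$. We have
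\begin{equation}\label{eq:hist}
|\cH_x|=\binom{M}{|Y_x|}\le\Big(\frac{eM}{r}\Big)^r=2^{\cO(r\Lambda)}.
\end{equation}

The scheme reduces the problem to placing each prediction in a prescribed interval. The next lemma, proved in Appendix~\ref{app:aux}, solves that problem. It will be essential that the constraints only have to be satisfiable a few at a time.

\begin{lemma}[Compression of interval constraints]\label{lem:intervals}
There is an absolute integer constant $C_0$ such that the following holds with $n=C_0d$. Let $Z\subseteq X_S$ and let $(I_x)_{x\in Z}$ be intervals. Suppose that for every $B\subseteq Z$ with $|B|\le n$, some $g\in\Fb$ has $g(x)\in I_x$ for all $x\in B$. Then there are a set $T\subseteq Z$ of size $\cO(d\Lambda)$ and a string of $\cO(d\Lambda)$ bits such that a fixed rule, given the string and the pairs $(x,I_x)_{x\in T}$, returns a function $h_0:\X\to\Rb$ with
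\[
\sum_{x\in Z:\ h_0(x)\notin I_x}m_x\le dr .
\]
\end{lemma}

We can afford to store the instances of $T$, but not to record them. So we need a substitute for $e_x$ that is cheaper to describe. For $1<p<\infty$, let $\varphi(u)=|u|^p$, and let $D(u,v)=\varphi(u)-\varphi(v)-\varphi'(v)(u-v)\ge0$ be its Bregman divergence.

\begin{definition}[Proxy excess]\label{def:proxy}
Let $f^\star\in\Fb$ have finite excess, and let $m_x\le M$. Among the points of $A_x=\{\mu_H:H\in\cH_x\}$ that lie between $\mu_x$ and $f^\star(x)$, endpoints included, let $a_x$ be the one farthest from $\mu_x$. It exists because $\mu_x\in A_x$. The \emph{proxy} at $x$ is
\[
\sigma_x(u)=\ell(u,a_x)\ \text{ in setting (I)},\qquad
\sigma_x(u)=\sum_{y\in Y_x}D(u-y,\,a_x-y)\ \text{ in setting (II)},
\]
where $\sigma_x(\pm\infty)=\infty$ in setting (II).
\end{definition}

In setting (I), $a_x$ is simply the label of $x$. In both settings $\sigma_x$ is determined by $Y_x$ and $a_x$. It is lower semicontinuous, vanishes at $a_x$, and is monotone on either side of $a_x$. The following comparison is also proved in Appendix~\ref{app:aux}.

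\begin{lemma}\label{lem:proxy}
There is an integer $K\ge1$, equal to $1$ in setting \textup{(I)} and depending only on $p$ in setting \textup{(II)}, such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sigma_x(f^\star(x))\le e_x(f^\star(x))$ and $e_x(a_x)\le e_x(f^\star(x))$;
\item $e_x(u)\le K\big(M\sigma_x(u)+e_x(a_x)\big)$ for all $u\in\Rb$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[H]
\caption{Exact Agnostic Sample Compression}\label{alg:main}
\textbf{Input}: $\F\subseteq\R^\X$ with $\Pdim(\F)\le d$, and a sample $S$ of size $m>dr$.\\
\textbf{Parameters}: $M=\lceil m/d\rceil$, $n$ from Lemma~\ref{lem:intervals}, $K$ from Lemma~\ref{lem:proxy}.
\begin{enumerate}[leftmargin=0.6cm,itemsep=2pt]
\item[$\triangleright$] \emph{Find an optimal function and set aside a few instances}
\item Let $f^\star$ minimize $E$ over $\Fb$. Put $\beta=E(f^\star)/d$ and
\[
Z=\{x\in X_S:\ m_x\le M,\ e_x(f^\star(x))\le\beta\}.
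\]
\item[$\triangleright$] \emph{Find a scale that a few instances determine}
\item For $B\subseteq Z$ put $\lambda(B)=\min_{g\in\Fb}\max_{x\in B}\sigma_x(g(x))$, with $\lambda(\emptyset)=0$. Let $\lambda$ be the largest of the numbers $\lambda(B)$ with $|B|\le n$ and the numbers $e_x(a_x)$ with $x\in Z$.
\item[$\triangleright$] \emph{Choose an interval for every $x\in Z$}
\item \begin{enumerate}[label=(\alph*)]
\item If $\lambda\le\beta/(2KM^2)$, let $I_x=\{u:\sigma_x(u)\le\lambda\}$.
\item Otherwise, let $G_x$ be the set of finite endpoints of the intervals
\[
\{u:e_H(u)\le j\lambda/M^2\},\qquad H\in\cH_x,\quad j=0,1,\ldots,2KM^4,
\]
and let $I_x$ be the cell of $G_x$ that contains $f^\star(x)$.
\end{enumerate}
\item Obtain $T$ and $h_0$ from Lemma~\ref{lem:intervals}. Let $h_1$ be $h_0$ clipped to $[\min_iy_i,\max_iy_i]$.
\item[$\triangleright$] \emph{Choose the instances at which the prediction will be made optimal}
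\item Let $Z_1$ consist of $X_S\setminus Z$ and the $x\in Z$ with $h_0(x)\notin I_x$. Let $Z_2$ consist of the $d$ instances of $X_S\setminus Z_1$ with the largest $e_x(h_1(x))$, or all of them if there are fewer.
\end{enumerate}
\textbf{Compression:} Encode $M$, $\lambda$, the case of Step 3, the pairs $(x,I_x)_{x\in T}$, and the string from Lemma~\ref{lem:intervals}. Keep examples with the smallest and largest label, and record $Z_1\cup Z_2$.\\
\textbf{Reconstruction:} Output $h(x)=\mu_x$ for $x\in Z_1\cup Z_2$, and $h(x)=h_1(x)$ elsewhere.
\end{algorithm}

\paragraph{The challenges beyond approximate compression.}
Making the prediction optimal at the $d$ worst instances removes at least a $1/M$ fraction of the excess. It would therefore suffice to match $E(f^\star)$ up to a factor $1+1/M$. The obstacle is that $E(f^\star)$ is an arbitrary real number. No bounded number of bits conveys even its order of magnitude, and small subsamples need not reveal it, since each of them may admit a far better fit than the whole sample does.

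Step 2 turns this obstacle into a dichotomy. If some small subsample is nearly as hard to fit as the whole sample, then it reveals the scale. If all small subsamples are much easier, then a median of their solutions beats every function in the class, and the scale is not needed.

A second difficulty is that writing the intervals one at a time would cost an extra factor of $\Lambda$. We avoid this by making all of them depend on the single function $f^\star$, whose position among the possible endpoints has a short description by Lemma~\ref{lem:patterns}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The minima in Steps 1 and 2 are attained, because the objectives are lower semicontinuous on the compact set $\Fb$. We have $E(f^\star)\le\inf_{f\in\F}E(f)<\infty$.

\emph{Exact compression correctness.}
It suffices to show that $E(h)\le E(f^\star)=d\beta$. Taking $g=f^\star$ in Step 2 and using Lemma~\ref{lem:proxy}(a), we get
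\begin{equation}\label{eq:lambda}
\lambda\le\beta .
\end{equation}
The hypothesis of Lemma~\ref{lem:intervals} holds in case 3(a) because $\lambda(B)\le\lambda$ whenever $|B|\le n$. It holds in case 3(b) because $f^\star$ satisfies all the constraints. Every $\mu_x$ lies between the smallest and the largest label, so $e_x(h_1(x))\le e_x(h_0(x))$ for all $x\in X_S$. The output has no excess on $Z_1\cup Z_2$, and $|X_S|\le m\le dM$.

Consider case 3(a), and let $x\in X_S\setminus Z_1$. Then $\sigma_x(h_0(x))\le\lambda$ and $e_x(a_x)\le\lambda$. By Lemma~\ref{lem:proxy}(b),
\[
e_x(h_0(x))\le K(M+1)\lambda\le2KM\lambda\le\beta/M .
\]
Summing over at most $dM$ instances gives $E(h)\le d\beta$.

Now consider case 3(b). Here $\lambda>0$ and $\beta/\lambda<2KM^2$. Let $x\in X_S\setminus Z_1$ and $j=\lceil e_x(f^\star(x))M^2/\lambda\rceil$. Since $x\in Z$, we have $j\le2KM^4$ and $H_x\in\cH_x$. The interval $\{u:e_x(u)\le j\lambda/M^2\}$ is therefore a union of cells of $G_x$. It contains $f^\star(x)$, so it contains $I_x$, and hence
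\[
e_x(h_0(x))\le e_x(f^\star(x))+\lambda/M^2 .
\]
Summing and using \eqref{eq:lambda},
\[
\sum_{x\in X_S\setminus Z_1}e_x(h_1(x))\le d\beta+dM\cdot\frac{\beta}{M^2}=\Big(1+\frac1M\Big)d\beta .
\]
The sum has at most $dM$ terms, so the instances of $Z_2$ account for at least a $1/M$ fraction of it. Thus $E(h)\le(1-1/M)(1+1/M)\,d\beta\le d\beta$.

\emph{Exact compression size.}
We show that each part of the code has size $\cO(dr\Lambda)$. We use the following observation. Suppose that a set $W$ of $\cO(d\Lambda)$ instances is stored, and that for each $x\in W$ the reconstruction knows a set of $2^{\cO(r\Lambda)}$ real numbers. By Lemma~\ref{lem:patterns}, the cells of these sets that contain the values $f^\star(x)$, $x\in W$, can then be specified jointly with
\begin{equation}\label{eq:cells}
\cO\big(d\log(\Lambda\,2^{\cO(r\Lambda)})\big)=\cO(dr\Lambda)
\end{equation}
bits, by an index into the list of possible sign vectors. Storing $W$ also costs $\cO(dr\Lambda)$.

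\begin{itemize}[leftmargin=0.5cm,itemsep=2pt]
\item \emph{The header.} The integer $M$, the case of Step 3, and the two extreme examples cost $\cO(\log M)=\cO(r\Lambda)$.
\item \emph{Proxies.} For a stored $x\in Z$, the set $A_x$ is determined by $Y_x$ and $M$, and its size is bounded by \eqref{eq:hist}. If $\mu_x\le f^\star(x)$, then $a_x$ is the largest element of $A_x$ that is at most $f^\star(x)$. Otherwise it is the smallest element that is at least $f^\star(x)$. So \eqref{eq:cells}, with one more bit per instance, specifies $a_x$ and $\sigma_x$ on any $\cO(d\Lambda)$ instances of $Z$.
\item \emph{The scale.} If $\lambda=\lambda(B)$ with $|B|\le n$, we store $B$ and specify its proxies. Otherwise $\lambda=e_x(a_x)$ for some $x\in Z$, and we record $x$ and specify $a_x$. One bit tells which, and the reconstruction computes $\lambda$ exactly.
\item \emph{The intervals.} We store $T$. In case 3(a) we specify its proxies, which together with $\lambda$ give the intervals. In case 3(b), the set $G_x$ is determined by $Y_x$, $M$ and $\lambda$, and it has at most $2(2KM^4+1)|\cH_x|=2^{\cO(r\Lambda)}$ elements. So \eqref{eq:cells} specifies the intervals. The string from Lemma~\ref{lem:intervals} adds $\cO(d\Lambda)$ bits.
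\item \emph{The recorded instances.} Fewer than $d$ instances have $m_x>M$, and fewer than $d$ have $e_x(f^\star(x))>\beta$. The other instances of $Z_1$ have at most $dr$ examples in total, and $|Z_2|\le d$. So $Z_1\cup Z_2$ has at most $4dr$ distinct examples, and recording it costs $\cO(dr\Lambda)$ by Remark~\ref{rem:codes}.
\end{itemize}
These parts determine $h$. The constants depend on the loss only through $K$.
\end{proof}

The next corollary shows that the pseudo-dimension is the right parameter for Theorem~\ref{thm:upper}(I).

\begin{corollary}\label{cor:pdim}
A class $\F\subseteq\R^\X$ has finite pseudo-dimension if and only if, for every unimodal loss, it has a scheme of size $o(m)$ that is exact on all samples with distinct instances.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:upper}(I). For the other, let $\ell(u,y)=\mathbb I[u<y]$ when $y$ is rational and $\ell(u,y)=\mathbb I[u>y]$ when $y$ is irrational. This loss is unimodal. Suppose that $(x_1,t_1),\ldots,(x_m,t_m)$ is shattered, so that the $x_i$ are distinct, and fix $2^m$ witnesses in $\F$. Choose an irrational $y_i^-$ and a rational $y_i^+$ with $y_i^-<y_i^+<t_i$, such that no witness takes a value in $[y_i^-,t_i)$ at $x_i$.

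For each $s\in\{-,+\}^m$, some witness has loss zero on the sample $((x_i,y_i^{s_i}))_{i\le m}$. No function has loss zero on two of these samples. A scheme of size $k$ uses at most $2^{2k+1}\sum_{j\le k}\binom mj$ codes on them. This number must be at least $2^m$, so $k=\Omega(m)$.
\end{proof}

\subsection{Learnable Classes with Finitely Many Labels}

In this subsection the predictions lie in a compact metric space $\U$, the label set $\Y$ is finite, and the loss $\ell:\U\times\Y\to[0,1]$ is continuous. The definitions of schemes, histograms and excess are unchanged. To avoid questions of measurability, we call $\F\subseteq\U^\X$ \emph{agnostically learnable} if, for every $\alpha>0$, some learner with a fixed sample size has expected risk at most $\alpha$ above the infimum over $\F$, under every finitely supported distribution on $\X\times\Y$.

\begin{theorem}[Learnability and exact compression]\label{thm:equivalence}
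The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\F$ is agnostically learnable.
\item For every $\alpha>0$, $\F$ has an $\alpha$-approximate scheme whose size is bounded independently of $m$.
\item $\F$ has a scheme of size $o(m)$ that is exact on every sample.
\end{enumerate}
\end{theorem}

The new implication is (b)$\Rightarrow$(c). The other two follow \cite{DMY16}, and we include their short proofs.

\begin{proof}
\emph{(a)$\Rightarrow$(b).} Run the learner, with its sample size $n$, on the uniform distribution over $S$. Some training sequence gives empirical loss within $\alpha$ of the infimum. That sequence is described by at most $n$ examples and $\cO(n\log(2n))$ bits.

\emph{(c)$\Rightarrow$(a).} Draw $m$ independent examples. For a fixed set of positions and a fixed bit string, the reconstruction is independent of the examples in the other positions. There are $2^{o(m)}$ such pairs, each with $o(m)$ positions. By Hoeffding's inequality and a union bound, the risk of $\rho(\kappa(S))$ exceeds its empirical loss by $o(1)$ in expectation, uniformly over distributions. By \eqref{eq:exact}, its expected empirical loss is at most the risk of any $f\in\F$.

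\emph{(b)$\Rightarrow$(c).} Fix an integer $N\ge2$, and let $\cH$ be the finite set of histograms over $\Y$ with total count at most $N$. We claim that there are $c>0$ and a map $\pi:\U\to\U$ such that
\begin{equation}\label{eq:round}
H\in\cH,\quad e_H(u)<c\qquad\Longrightarrow\qquad e_H(\pi(u))=0 .
\end{equation}
Call a nonempty $\cH'\subseteq\cH$ \emph{inconsistent} if the functions $e_H$, $H\in\cH'$, have no common zero. In that case $\max_{H\in\cH'}e_H$ is continuous and positive on $\U$, so it has a positive minimum. Let $c>0$ be a lower bound for these finitely many minima. For each $u$, the family $\{H\in\cH:e_H(u)<c\}$ is then not inconsistent. Let $\pi(u)$ be a common zero of its functions, or any point if it is empty. This proves the claim.

Given $S$, let $h$ be the output of a $(c/N)$-approximate scheme of size $k_N$. Then $E(h)\le\inf_{f\in\F}E(f)+cm/N$. Let $W=\{x\in X_S:e_x(h(x))\ge c\}$.

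If $|W|\ge m/N$, we record $\lceil m/N\rceil$ instances of $W$, predict $\mu_x$ there, and follow $h$ elsewhere. This lowers the excess by at least $cm/N$, so the result is exact.

If $|W|<m/N$, we record $W$ and the instances with $m_x>N$, of which there are fewer than $m/N$. We predict $\mu_x$ at these instances and $\pi(h(x))$ elsewhere. By \eqref{eq:round} the excess is zero, so the result is again exact.

In both cases at most $2m/N+1$ instances are recorded. By Remark~\ref{rem:codes}, the size of the code, including $N$ and the case, is $\cO\big(k_N+|\Y|(m/N+1)\log N\big)$. For each $m$ we use the $N$ that minimizes this bound. The resulting size $k(m)$ satisfies $\limsup_m k(m)/m=\cO(|\Y|\log N/N)$ for every $N$, so $k(m)=o(m)$.
\end{proof}

Suppose that $\F\subseteq[0,1]^\X$ has finite fat-shattering dimension at every scale. Then (b) holds for every $\ell_p$ loss with $1\le p<\infty$ \cite{AHKS24}. So $\F$ has exact schemes of sublinear size over every finite set of labels in $[0,1]$. Remark~\ref{rem:monotone} shows that the label set cannot be allowed to be infinite, even if the instances are distinct.

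\section{Lower Bounds for Linear Regression}\label{sec:lower}

Throughout this section the loss is $\ell_p$ with $1<p<\infty$, the class $\F$ consists of the functions $\mathbf x\mapsto\langle\mathbf w,\mathbf x\rangle$ on $\R^d$, and $\ve_1,\ldots,\ve_d$ is the standard basis. The bounds also hold for any larger class, such as the affine functions.

\subsection{Repeated Instances}

\begin{theorem}\label{thm:repeated}
Let $m\ge dr$. Suppose that a scheme is exact and has size at most $k$ on all samples $S$ of size at most $m$ with $r(S)\le r$ and instances in $\{\ve_1,\ldots,\ve_d\}$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item On some sample in which each $\ve_j$ occurs exactly $r$ times, the scheme keeps all $dr$ examples. In particular, $k\ge dr$.
\item If $r\ge2$, then $k\ge\frac{dr}{8}\log\big(\lfloor m/d\rfloor/r\big)$.
\end{enumerate}
\end{theorem}

With $d=1$ and $r=m$, part (a) concerns constant functions on a single instance. It says that the $\ell_p$ mean of $m$ numbers cannot be compressed at all.

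\begin{proof}
A linear function can take any values at $\ve_1,\ldots,\ve_d$, so the optimal excess is zero. By strict convexity, the reconstruction must output $\mu_{\ve_j}$ at each $\ve_j$. For positive integers $H=(H_1,\ldots,H_r)$ and $y\in\R^r$, let $\mu_H(y)$ be the minimizer of $\sum_iH_i|u-y_i|^p$. It is the unique root of
\begin{equation}\label{eq:root}
\sum_{i=1}^rH_i\,\varphi'(u-y_i)=0 .
\end{equation}
Since $\varphi'$ is continuous and strictly increasing, $\mu_H$ is continuous and strictly increasing in each $y_i$.

(a) Give each $\ve_j$ exactly $r$ positions in the sample, and let the $dr$ labels range over $[q]$. Fix a proper subset of the positions and a bit string. If we vary the label in one omitted position, the reconstruction stays the same, while the required output at that instance changes strictly. So this choice succeeds on at most $q^{dr-1}$ of the $q^{dr}$ samples. There are fewer than $2^{dr+k+1}$ choices. For $q=2^{dr+k+1}$, some sample is handled by none of them.

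(b) Let $N=\lfloor m/d\rfloor\ge r$, and consider the vectors $H$ of $r$ positive integers with sum $N$. Their number is
\[
\binom{N-1}{r-1}\ge\Big(\frac Nr\Big)^{r-1}\ge\Big(\frac Nr\Big)^{r/2}.
\]
We claim that for some $y$, the values $\mu_H(y)$ are pairwise distinct. A finite union of closed sets with empty interior has empty interior. So it suffices to show that for $H\ne H'$, the closed set $\{y:\mu_H(y)=\mu_{H'}(y)\}$ has empty interior.

Suppose that it contains a nonempty open set $O$. Each set $\{y:\mu_H(y)=y_i\}$ is closed and has empty interior, because $\mu_H$ is strictly increasing in the other coordinates and $r\ge2$. So we may shrink $O$ until $\mu_H(y)\notin\{y_1,\ldots,y_r\}$ on $O$. There $\varphi''(\mu_H-y_i)$ is finite and positive, and the implicit function theorem applied to \eqref{eq:root} gives
\[
\frac{\partial\mu_H}{\partial y_i}=\frac{H_i\,\varphi''(\mu_H-y_i)}{\sum_jH_j\,\varphi''(\mu_H-y_j)} .
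\]
The same formula holds for $H'$, and $\mu_H=\mu_{H'}$ on $O$. Hence $H$ and $H'$ are proportional. Their sums agree, so $H=H'$, a contradiction. This proves the claim.

Fix such a $y$. Give each $\ve_j$ the labels $y_1,\ldots,y_r$, with multiplicities given by any one of the vectors $H$, and list the examples in order of $j$ and then of $i$. We obtain at least $(N/r)^{dr/2}$ samples, which need pairwise distinct codes. A subsequence of any of them is determined by $dr$ multiplicities. So there are at most $\binom{k+dr}{dr}2^{k+1}\le2^{2k+dr+1}$ codes. By (a), this is at most $2^{4k}$, and the bound follows.
\end{proof}

\begin{remark}\label{rem:monotone}
The nondecreasing functions from $[0,1]$ to $[0,1]$ have finite fat-shattering dimension at every scale. Fix instances $x_1<\cdots<x_m$, and let the labels range over sets $Q_1<\cdots<Q_m$ in $[0,1]$, each of size $q$. All these samples are realizable. The proof of (a) shows that an exact scheme must keep all $m$ examples of one of them. So for real labels, distinct instances and learnability together do not give any compression.
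\end{remark}

\subsection{Distinct Instances}

The count in Theorem~\ref{thm:repeated}(b) worked because the sample had few distinct examples. When all instances are distinct, a subsequence of length $k$ can be chosen in $\binom mk$ ways, which could convey about $k\log(m/k)$ bits. We now show that on a suitable set of instances this freedom is of no use.

\begin{theorem}\label{thm:distinct}
Let $m\ge d$. If a scheme is exact and has size at most $k$ on all samples of size at most $m$ with distinct instances, then $k=\Omega_p(d\log(2+m/d))$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:repeated}(a) with $r=1$ uses only samples with distinct instances, so $k\ge d$. We may therefore assume that $N=\lfloor m/d\rfloor$ exceeds a constant depending on $p$. Put $q=\lfloor N^{1/4}\rfloor$ and $P=\lfloor N/(4q)\rfloor$.

\emph{Separated optima.}
For $a\in A=\{q+1,\ldots,2q\}$, let $\theta=a/(4q)\in[\frac14,\frac12]$ and
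\[
\Psi_a(u)=\theta|1-u|^p+(1-\theta)|u|^p,\qquad\psi_a=\min_u\Psi_a(u)\le1 .
\]
The minimizer $u_a\in(0,1)$ satisfies $u_a/(1-u_a)=(\theta/(1-\theta))^{1/(p-1)}$. As a function of $\theta\in[\frac14,\frac12]$, it has a continuous positive derivative. So the points $u_a$ are $\Omega_p(1/q)$ apart. On $(0,1)$ we have $\Psi_a''\ge\frac14p(p-1)\min\{1,2^{2-p}\}$. Hence, for $\gamma=c/q^2$ with $c=c(p)\in(0,1)$ small enough, the sets
\[
U_a=\{u\in[0,1]:\Psi_a(u)<\psi_a+\gamma\},\qquad a\in A,
\]
are pairwise disjoint.

\emph{A homogeneous set of instances.}
Let $\eta=\gamma/(16p)$ and $t_i=1-\eta/i$ for $i\ge1$. We use the instances $t_i\ve_j$, and call $i$ the \emph{index} and $j$ the \emph{direction}. Let $\tilde\rho$ be the reconstruction function $\rho$ with its outputs clipped to $[0,1]$ and then rounded down to a multiple of $\eta$. It takes finitely many values. On a label in $\{0,1\}$, its loss exceeds that of $\rho$ by at most $p\eta$.

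Consider a code with $s\le k$ examples, which have increasing indices and labels in $\{0,1\}$, and with at most $k$ bits. Consider also a test instance whose index does not occur in the code. The \emph{type} of this pair consists of the directions and labels of the $s$ examples, the bit string, the direction of the test instance, and the rank of its index among the $s+1$ indices. There are finitely many types, and a pair is determined by its type and its set of indices. Color each set of $s+1$ indices by the table of the values of $\tilde\rho$ over all types.

Ramsey's theorem \cite{Ramsey30} states that if the $(s+1)$-subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $(s+1)$-subsets of one color. Applying it for $s=0,\ldots,k$ in turn, we obtain an infinite set $J$ of indices on which the value of $\tilde\rho$ depends only on the type.

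\emph{The samples.}
Split the first $4qPd$ indices of $J$ into $d$ consecutive \emph{blocks} of equal length, and split each block into $P$ consecutive \emph{periods} of length $4q$. An index $i$ in block $j$ gives the instance $t_i\ve_j$. For $\mathbf a\in A^d$, the sample $S_{\mathbf a}$ lists these instances in order of their indices. In each period of block $j$, the first $a_j$ labels are $1$ and the rest are $0$. The sample has at most $m$ examples, and its instances are distinct.

On block $j$, the linear function with $\mathbf w=(u_{a_1},\ldots,u_{a_d})$ takes values in $[0,1]$ within $\eta$ of $u_{a_j}$. Let $\tilde h=\tilde\rho(\kappa(S_{\mathbf a}))$. Exactness gives
\begin{equation}\label{eq:budget}
\sum_{(\mathbf x,y)\in S_{\mathbf a}}|\tilde h(\mathbf x)-y|^p-4qP\sum_{j=1}^d\psi_{a_j}\ \le\ 2p\eta\cdot4qPd\ =\ \tfrac12\gamma qPd .
\end{equation}

Suppose that the code keeps $k_j$ examples of block $j$. Its \emph{shape} consists of $(k_1,\ldots,k_d)$, the sequence of kept labels, and the bit string. The kept examples cut block $j$ into $k_j+1$ gaps. By the choice of $J$, the shape assigns a value to each gap, and $\tilde h$ equals that value throughout the gap. Say that block $j$ is \emph{hit} if one of its $k_j+1$ values lies in $U_{a_j}$.

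\emph{Most blocks are hit.}
We split the left side of \eqref{eq:budget} into the contributions of the periods. At most $k$ periods contain a kept example, and each of them contributes at least $-4q$. On any other period of block $j$, the function $\tilde h$ is a constant $v$, and the contribution is $4q(\Psi_{a_j}(v)-\psi_{a_j})$. This is nonnegative, and it is at least $4q\gamma$ if the block is not hit. So if at least $d/2$ blocks are not hit, then
\[
\tfrac12\gamma qPd\ \ge\ 4q\gamma\big(Pd/2-k\big)-4qk\ \ge\ 2\gamma qPd-8qk .
\]
This gives $k\ge\frac3{16}\gamma Pd=\Omega_p(dN^{1/4})$, which is more than we need. We may thus assume that for every $\mathbf a$, more than $d/2$ blocks are hit.

\emph{Counting.}
There are at most $2^{k+d}\cdot2^k\cdot2^{k+1}$ shapes. Fix a shape and one of the at most $2^d$ possible sets of hit blocks. Since the sets $U_a$ are disjoint, a hit block $j$ leaves at most $k_j+1\le2^{k_j}$ possibilities for $a_j$. Any other block leaves $q$. Hence
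\[
q^d\le2^{3k+d+1}\cdot2^d\cdot2^k\,q^{d/2}.
\]
As $k\ge d\ge1$, we get $7k\ge4k+2d+1\ge\frac d2\log q$, and so $k=\Omega(d\log N)$.
\end{proof}

Combining the bounds gives \eqref{eq:main}.

\begin{corollary}[The optimal size]\label{cor:optimal}
Let $1<p<\infty$, $d,r\ge1$, and $m\ge dr$. Let $k^\star$ be the least integer such that every class of pseudo-dimension at most $d$ has a scheme that is exact for the $\ell_p$ loss, and has size at most $k^\star$, on all samples $S$ of size at most $m$ with $r(S)\le r$. Then $k^\star=\Theta_p\big(dr\log(2+m/(dr))\big)$. For $r=1$, the same holds when only samples with distinct instances are considered.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(II), since the expression increases with $r$ and $m$. The lower bound is Theorem~\ref{thm:distinct} for $r=1$. For $r\ge2$ it follows from the two parts of Theorem~\ref{thm:repeated}.
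\end{proof}

\section{Open Problems}\label{sec:open}

For $r=1$ our upper bound is the same for all unimodal losses. For larger $r$, the proof uses a triangle inequality for the Bregman divergence of $|u|^p$, which other convex losses need not satisfy.

\paragraph{Open Problem: Repeated Instances under Any Convex Loss.}
Does Theorem~\ref{thm:upper}(II) hold for every convex unimodal loss, with an absolute constant?

\medskip
Corollary~\ref{cor:pdim} concerns all unimodal losses at once, and Theorem~\ref{thm:equivalence} concerns finite label sets. For one fixed loss and real labels, finite pseudo-dimension is sufficient on distinct instances, while learnability is not (Remark~\ref{rem:monotone}).

\paragraph{Open Problem: A Characterization for the Squared Loss.}
Which classes have a scheme of size $o(m)$ that is exact for the $\ell_2$ loss on all real-labeled samples with distinct instances?

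\appendix
\section{Auxiliary Proofs for Sections~\ref{sec:prelim} and~\ref{sec:upper}}\label{app:aux}

We use two classical facts about a set system of VC dimension at most $v$, where $v\ge1$. By Sauer's lemma \cite{Sauer72}, it has at most $(eN/v)^v$ traces on any set of at most $N$ points, for $N\ge v$. By the $\varepsilon$-net theorem \cite{HW87,BEHW89}, for every distribution on a finite ground set there is a set of $\cO((v/\varepsilon)\log(2/\varepsilon))$ points that meets every member of probability greater than $\varepsilon$.

\paragraph{Sign patterns.}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
Consider the two set systems formed by the sets $\{(x,t):f(x)\ge t\}$ and by the sets $\{(x,t):f(x)>t\}$, for $f\in\Fb$. Suppose that one of them shatters $d+1$ pairs $(x_i,t_i)$, and fix finitely many witnesses. Decrease each $t_i$ slightly for the first system, or increase it slightly for the second. The witnesses then realize the same patterns, with all inequalities strict. Strict inequalities at finitely many instances define open sets, so members of $\F$ realize these patterns too. This contradicts $\Pdim(\F)\le d$.

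So both systems have VC dimension at most $d$. The sign vector of $f$ is determined by its two traces on $G$, and Sauer's lemma gives the bound.
\end{proof}

\paragraph{Interval constraints.}

\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
Say that $g$ \emph{misses} $x\in Z$ if $g(x)\notin I_x$. This is decided by comparing $g(x)$ with at most two real numbers. By Lemma~\ref{lem:patterns}, the sets missed by the functions of $\Fb$ have at most $(26e)^{2d}<2^{13d}$ traces on any $13d$ instances. So their VC dimension is less than $13d$. By the $\varepsilon$-net theorem, we can choose $C_0$ so that the following holds. For any positive weights on $Z$, there is $B\subseteq Z$ with $|B|\le n$ such that every $g\in\Fb$ that misses no point of $B$ misses at most a $1/30$ fraction of the weight.

Fix a well-order of $\Fb$. For $B\subseteq Z$ with $|B|\le n$, let $g_B$ be the first function that misses no point of $B$. It exists by hypothesis, and it is determined by $(x,I_x)_{x\in B}$.

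\emph{Boosting.} Let $R=\lceil\log_{4/3}(m/(dr))\rceil$, so that $1\le R=\cO(\Lambda)$. Give each $x\in Z$ the initial weight $m_x$. In round $t=1,\ldots,R$, choose a set $B_t$ as above for the current weights, and multiply by $16$ the weight of each instance that $g_{B_t}$ misses. In each round the total weight grows by a factor of at most $1+15/30$, so at the end it is at most $m(3/2)^R$.

Call $x$ \emph{good} if it is missed in at most $R/4$ rounds. Any other $x$ has final weight at least $m_x2^R$. Hence the instances that are not good satisfy
\[
\sum m_x\le m(3/4)^R\le dr .
\]
It remains to describe a function that misses no good instance.

\emph{Encoding the vote.} Naming the sets $B_1,\ldots,B_R$ individually would cost an extra factor of $\log R$. As in \cite{Cai26}, we run the weighted majority algorithm instead. Let $T_1=\bigcup_tB_t$, and give weight $1$ to each $B\subseteq T_1$ with $|B|\le n$. There are at most $2^{nR}$ such sets. Repeat the following step as long as possible. Pick a good $x$ such that the sets $B$ for which $g_B$ misses $x$ carry at least half of the total weight, and halve the weights of these sets.

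After $s$ steps the total weight is at most $2^{nR}(3/4)^s$. Every picked instance is good, so by averaging over $t$, some $B_t$ has had its weight halved at most $s/4$ times. Therefore
\[
2^{-s/4}\le2^{nR}(3/4)^s .
\]
Since $\log(4/3)-1/4>1/7$, the process stops after at most $7nR$ steps.

Let $T$ consist of $T_1$ and the picked instances, so that $|T|\le8nR$. The string marks $T_1$ within $T$, and gives in unary the number of times each instance of $T$ was picked. It has $\cO(nR)=\cO(d\Lambda)$ bits. The final weights do not depend on the order of the steps. So the string and the pairs $(x,I_x)_{x\in T}$ determine all the functions $g_B$ and their weights.

Let $h_0(x)$ be the smallest value $z\in\Rb$ such that the sets $B$ with $g_B(x)\le z$ carry at least half of the weight. If $x$ is good, then the sets with $g_B(x)\in I_x$ carry more than half of the weight. Since $I_x$ is an interval, $h_0(x)\in I_x$.
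\end{proof}

\paragraph{Proxies.}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
In setting (I) we have $e_x=m_x\sigma_x$ with $1\le m_x\le M$, and $e_x(a_x)=0$. Both claims follow.

In setting (II), write $\Phi=\Phi_{H_x}$. For real $u$ and $v$,
\begin{equation}\label{eq:bregman}
\sum_{y\in Y_x}H_x(y)\,D(u-y,\,v-y)=\Phi(u)-\Phi(v)-\Phi'(v)(u-v).
\end{equation}
For $v=\mu_x$, the right side is $e_x(u)$.

(a) The value $u=f^\star(x)$ is real, because $f^\star$ has finite excess. The point $a_x$ lies between $\mu_x$ and $u$, and $\Phi$ is convex. So $e_x(a_x)\le e_x(u)$ and $\Phi'(a_x)(u-a_x)\ge0$. Using $H_x(y)\ge1$ and \eqref{eq:bregman} with $v=a_x$, we get
\[
\sigma_x(u)\le\Phi(u)-\Phi(a_x)\le e_x(u).
\]

(b) We use the standard comparison of $D(u,v)$ with $(V(u)-V(v))^2$, where $V(u)=\sign(u)|u|^{p/2}$. Both functions are continuous, positive for $u\ne v$, and homogeneous of degree $p$. By Taylor's theorem, their ratio tends to $2(p-1)/p$ as $(u,v)$ approaches a point of the diagonal other than the origin. So the ratio extends to a continuous positive function on the unit circle, and it lies between two positive constants that depend only on $p$. Since $(s+t)^2\le2s^2+2t^2$, there is an integer $K=K(p)$ such that
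\[
D(u,w)\le K\big(D(u,v)+D(v,w)\big)\qquad\text{for all }u,v,w\in\R .
\]
For real $u$, apply this to the triple $(u-y,\,a_x-y,\,\mu_x-y)$, multiply by $H_x(y)$, and sum over $y\in Y_x$. By \eqref{eq:bregman} and $H_x(y)\le M$, we obtain $e_x(u)\le K(M\sigma_x(u)+e_x(a_x))$. For $u=\pm\infty$ the right side is infinite.
\end{proof}

\end{document}
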